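\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asp}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of Consistency for\\ Adversarially Robust Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Yu (2021) showed that their \textsc{arc} algorithm recovers the number and locations of mean changes when the noise has finite variance and an adversary chooses a different contamination distribution at each time. Most of their proof is an analysis of a shortest-interval mean estimator, through conditional moment bounds, Bernstein's inequality and Vapnik--Chervonenkis theory. In this paper, we replace that analysis by one exponential moment bound, a counting argument for the random sample split and a one-line identity. The proof uses no external lemma, covers the whole range of contamination levels and window widths in the original theorem, and gives failure probability at most $1/n$. We also make explicit two conventions, on constants and on ties, which the original proof uses and without which the printed statement fails.
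\end{abstract}

\section{Introduction}

An adversary who controls a small proportion of a time series can fake a change in its mean or mask a real one. The adversarially robust change point detection algorithm (\textsc{arc}) of Li and Yu \cite{LY} guards against both attacks by comparing robust mean estimates on adjacent windows of length $2h$. Their main result, Theorem~1 of \cite{LY}, says that \textsc{arc} finds every change point to within $2h$, and nothing else, once the jumps exceed a constant multiple of $\sigma\sqrt{\max\{\eps,\log(n)/h\}}$. Here $\sigma$ is the noise level and $\eps$ the contamination proportion.

The difficulty lies in the estimate used on each window, the robust univariate mean estimator (\textsc{rume}) of Prasad, Balakrishnan and Ravikumar \cite{PBR19,PBR20}. It finds a short interval from one half of the window and averages the points of the other half that fall in it. The proof in \cite{LY} separates inliers from outliers, bounds the mean and variance of an inlier conditioned on this random interval, applies Bernstein's inequality three times, and controls the mass of the interval by a uniform relative deviation inequality and the Sauer--Shelah lemma.

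We analyse the same estimator without ever considering the distribution of a point in the random interval. The argument has three ingredients.

$\bullet$ Whatever the data, \textsc{rume} is unlikely to discard many points. This depends only on how the two halves interleave in sorted order (Lemma~\ref{lem-split}).

$\bullet$ One exponential moment bound, which absorbs the contamination, both locates the interval and controls a sum truncated at a \emph{fixed} level (Lemma~\ref{lem-exp}).

$\bullet$ The estimator, multiplied by $h$, equals this truncated sum plus one bounded term for each discarded point; see \eqref{eq-identity}. No random denominator has to be estimated.

\subsection{Related literature}

The shortest-interval estimator was proposed by Lai, Rao and Vempala \cite{LRV} and analysed in its present form in \cite{PBR19,PBR20}. Li and Yu \cite[Proposition~B.1]{LY} adapted that analysis to time-varying contamination. Tang, Chen, Li and Yu \cite[Lemma~S46]{TCLY} recently extended it to other tail classes for online detection. We know of no proof of the \textsc{arc} theorem that takes a different route. We keep two steps from this line of work. One is that two intervals, each holding more than half of a sample, must meet. The other is the deterministic argument on local maximisers, which \cite{LY} adapted from Niu and Zhang \cite{NZ}.

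Comparing a data-dependent trimming with a fixed truncation is an idea from the theory of trimmed means; see Lugosi and Mendelson \cite{LM} and, closest to \eqref{eq-identity}, the bounding lemma of Oliveira and Resende \cite{OR}. Those results concern other estimators, which cut at prescribed order statistics. Lemma~\ref{lem-exp} is a standard Chernoff calculation in the manner of Catoni \cite{Cat}. Fixing the pooled sample and using only the randomness of the split is the classical device behind the runs test \cite{WW} and double sampling \cite{VC}. Our contribution is to show that these elementary ideas suffice for \textsc{rume}, with its original trimming level.

\subsection{Problem setup}

We work in the dynamic Huber contamination model of \cite{LY}.

\begin{asp}\label{asp}
The variables $Y_1,\dots,Y_n$ are independent, and $Y_i$ has distribution $(1-\eps_i)F_i+\eps_iH_i$ with $0\le\eps_i\le\eps<1/2$. The distribution $F_i$ has mean $f_i$ and variance at most $\sigma^2$, where $0<\sigma<\infty$, and $H_i$ is arbitrary. The change points $\eta_1<\dots<\eta_K$ are the indices $t$ with $f_{t+1}\neq f_t$. With $\eta_0=0$ and $\eta_{K+1}=n$, write
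\[
L=\min_{0\le k\le K}(\eta_{k+1}-\eta_k)\qquad\text{and, if $K\ge1$,}\qquad\kappa=\min_{1\le k\le K}|f_{\eta_k+1}-f_{\eta_k}|.
\]
\end{asp}

In \cite{LY} the $F_i$ are also required to coincide between change points. We do not need this.

\section{The Algorithm and Its Consistency}\label{sec-main}

\subsection{Methodology}

Fix an integer $h\ge1$ and $\delta\in(0,1)$, and set
\begin{equation}\label{eq-par}
\ell=\log(1/\delta),\quad \eps'=\max\{\eps,\ell/h\},\quad
\alpha=2\eps'+2\sqrt{\eps'\ell/h}+\ell/h,\quad m=\lceil\alpha h\rceil .
\end{equation}
We always assume $\alpha<1/2$, and put $D=h-m=\lfloor h(1-\alpha)\rfloor$.

\medskip
\noindent\textbf{The \textsc{rume} estimator} (Algorithm~B.1 of \cite{LY}). The input is $Z_1,\dots,Z_{2h}$.
\begin{enumerate}
\item Split $\{1,\dots,2h\}$ into sets $A$ and $B$ of size $h$, uniformly and independently of the data.
\item Let $Z_{(1)}\le\dots\le Z_{(h)}$ be the values indexed by $A$. Let $\widehat I$ be a shortest interval among $[Z_{(j)},Z_{(j+D)}]$, $1\le j\le m$.
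\item Let $R=\{i\in B:Z_i\in\widehat I\}$ and return $\widehat\mu=|R|^{-1}\sum_{i\in R}Z_i$.
\end{enumerate}
If $R$ is empty, any real number may be returned.

\medskip
\noindent\textbf{The \textsc{arc} algorithm} (Algorithm~1 of \cite{LY}). The input is $Y_1,\dots,Y_n$ and a threshold $\lambda$.
\begin{enumerate}
\item At each scan point $j\in\{2h,\dots,n-2h\}$, compute
\[
D_h(j)=\big|\mathrm{RUME}(Y_{j+1},\dots,Y_{j+2h})-\mathrm{RUME}(Y_{j-2h+1},\dots,Y_j)\big|.
\]
\item Select $j$ if $D_h(j)>\lambda$ and $D_h(j)\ge D_h(j')$ for all scan points $j'$ with $|j'-j|<4h$.
\item Report the selected points $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$, counting ties once: omit $j$ if there is a selected point in $(j-4h,j)$.
\end{enumerate}
Two selected points less than $4h$ apart have the same value of $D_h$, so the last step acts only on exact ties.

\subsection{Theoretical guarantees}

As in the proof in \cite{LY}, \textsc{rume} is run with $\delta=n^{-C'}$ for a constant $C'\ge1$, so that $\eps'=\max\{\eps,C'\log(n)/h\}$. Put
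\[
C_0=1134\qquad\text{and}\qquad r=C_0\,\sigma\sqrt{\eps'}.
\]

\begin{thm}[cf.\ Theorem~1 of \cite{LY}]\label{thm}
Let Assumption~\ref{asp} hold with $K\ge1$, and take constants $C_\lambda\ge2C_0$ and $C_\kappa\ge\sqrt{C'}\,(C_\lambda+2C_0)$. Suppose that
\begin{enumerate}
\item[(i)] $\kappa/\sigma>C_\kappa\sqrt{\max\{\eps,\log(n)/h\}}$;
\item[(ii)] $2\eps'+2\sqrt{C'\eps'\log(n)/h}+C'\log(n)/h<1/2$, that is, $\alpha<1/2$;
\item[(iii)] $h<L/8$;
\item[(iv)] $\lambda=C_\lambda\sigma\sqrt{\eps'}$.
\end{enumerate}
Then the output of \textsc{arc} satisfies
\[
\mP\Big\{\widehat K=K\ \text{ and }\ \max_{1\le k\le K}|\widehat\eta_k-\eta_k|<2h\Big\}\ge1-n^{-1}.
\]
More generally, (i) and (iv) may be replaced by
\begin{equation}\label{eq-gap}
2r\le\lambda<\kappa-2r.
\end{equation}
\end{thm}

The same argument covers the case without change points.

\begin{cor}[cf.\ Corollary~1 of \cite{LY}]\label{cor}
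If Assumption~\ref{asp} holds with $K=0$, condition (ii) holds and $\lambda\ge2r$, then $\mP\{\widehat K=0\}\ge1-n^{-1}$.
\end{cor}

Complete proofs are in Sections~\ref{app-rume} and~\ref{app-main} of the supplementary material.

\subsection{Comparison with the original statement}

Theorem~\ref{thm} spells out two conventions that are used in the proof in \cite{LY} but are missing from the printed statement. Both are necessary. To see this, take $C'>1$, $n$ large and even, $h=\lceil20C'\log n\rceil$, $\eps\le\log(n)/h$, and the noiseless data $Y_i=\kappa\one\{i>n/2\}$. Assumption~\ref{asp}, (ii) and (iii) hold for any $\sigma>0$. By Lemma~\ref{lem-split} and a union bound, with probability tending to one every call of \textsc{rume} has $R\ne\emptyset$, and then $D_h\le\kappa$ everywhere.

\medskip
\noindent\textbf{The constants.} The printed statement uses the same symbol $C_\lambda$ in (i) and (iv). Read literally, this allows $\kappa=\lambda$ in the example, and then nothing is selected. The proof in \cite{LY} assumes $\kappa>2\lambda$ with $C_\lambda$ sufficiently large. That assumption implies \eqref{eq-gap}, so it is covered by Theorem~\ref{thm}.

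\medskip
\noindent\textbf{The ties.} The proof in \cite{LY} takes the local maximiser near each change point to be unique. Let $\kappa>2\lambda$ in the example. The window ending at $n/2+1$ has only one non-zero entry, so every split gives $\widehat I=\{0\}$ and $\widehat\mu=0$. Hence $D_h(n/2)=D_h(n/2+1)=\kappa$ and both points are selected. Some tie rule is therefore needed for $\widehat K=K$. Without one, our proof still shows that the selected set is at Hausdorff distance less than $2h$ from $\{\eta_k\}_{k=1}^K$.

\section{Conclusion}

The consistency of \textsc{arc} follows from Markov's inequality, union bounds and counting. The argument also removes two hypotheses from the bound on \textsc{rume} in \cite{LY}, namely identically distributed inliers and $\delta\lesssim1/h$. The constant $C_0$ was chosen to keep the proof short and is not meant as a guide to tuning.

\begin{thebibliography}{11}
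\bibitem{LY} M.~Li and Y.~Yu. Adversarially robust change point detection. In \emph{Advances in Neural Information Processing Systems 34}, 2021. arXiv:2105.10417.
\bibitem{PBR19} A.~Prasad, S.~Balakrishnan and P.~Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.
\bibitem{PBR20} A.~Prasad, S.~Balakrishnan and P.~Ravikumar. A robust univariate mean estimator is all you need. In \emph{AISTATS}, 2020.
\bibitem{LRV} K.~A. Lai, A.~B. Rao and S.~Vempala. Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.
\bibitem{TCLY} E.~Y.~N. Tang, Y.~Chen, M.~Li and Y.~Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737, 2026.
\bibitem{NZ} Y.~S. Niu and H.~Zhang. The screening and ranking algorithm to detect DNA copy number variations. \emph{Annals of Applied Statistics}, 6:1306--1326, 2012.
\bibitem{LM} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Annals of Statistics}, 49:393--410, 2021.
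\bibitem{OR} R.~I. Oliveira and L.~Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.
\bibitem{Cat} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48:1148--1185, 2012.
\bibitem{WW} A.~Wald and J.~Wolfowitz. On a test whether two samples are from the same population. \emph{Annals of Mathematical Statistics}, 11:147--162, 1940.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280, 1971.
\end{thebibliography}

\section*{Supplementary material}
\appendix

\section{Technical details of the error bound for RUME}\label{app-rume}

Since $\ell\le\eps'h$ and $\alpha<1/2$, the definitions in \eqref{eq-par} give
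\begin{equation}\label{eq-facts}
5\ell\le2\eps'h+3\ell\le\alpha h\le m\le5\eps'h+1,\qquad h>10\ell,\qquad D+1>h/2.
\end{equation}

\begin{prop}\label{prop}
Let $Z_i\sim(1-\eps_i)F_i+\eps_iH_i$, $1\le i\le2h$, be independent, where $\eps_i\le\eps$ and every $F_i$ has mean $\mu$ and variance at most $\sigma^2$. If $\delta\le1/e$ and $\alpha<1/2$, then with probability at least $1-21\delta^3$,
\[
|\widehat\mu-\mu|\le C_0\,\sigma\sqrt{\eps'}.
\]
\end{prop}

We use two lemmas, one on the split and one on the data.

\begin{lemma}\label{lem-split}
For any fixed data, with probability at least $1-18\delta^3$ over the split, $R\neq\emptyset$ and $|B\setminus R|\le10m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-split}]
Sort all $2h$ points, breaking ties by index, and label each position $A$ or $B$ according to the split. Any $s$ given positions all carry a given label with probability $\prod_{i=0}^{s-1}\frac{h-i}{2h-i}\le2^{-s}$. If $\widehat I=[Z_{(j)},Z_{(j+D)}]$, let $J$ be the block of positions running from the $j$th $A$ to the $(j+D)$th $A$. Every $B$ in $J$ belongs to $R$, and there are fewer than $m$ labels $A$ on each side of $J$.

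If $|B\setminus R|>10m$, then one side of $J$ holds at least $5m$ labels $B$. The outermost $5m$ of them lie within $6m$ positions of that end of the list. This has probability at most
\[
2\binom{6m}{m}2^{-5m}\le2\,(6e/32)^m\le2e^{-3m/5}\le2\delta^3.
\]
If $R=\emptyset$, then $J$ is a run of $D+1>h/2$ consecutive labels $A$. There are at most $2h$ possible starting positions, so this has probability at most
\[
2h\,2^{-h/2}\le16e^{-3h/10}\le16\delta^3.
\]
Here we used $2he^{-bh}\le2/(eb)<16$ for $b=\frac12\log2-\frac3{10}$. The last step in each display follows from \eqref{eq-facts}.
\end{proof}

\begin{lemma}\label{lem-exp}
In the setting of Proposition~\ref{prop}, suppose that $\mu=0$ and $\sigma^2=\eps'/9$. Let $g$ be a measurable function with $|g(x)|\le\min\{1,|x|\}$ and $g(x)\le ax+x^2$ for some real $a$ and all $x$. Then, for any fixed set $S$ of $h$ indices,
\[
\mP\Big\{\sum_{i\in S}g(Z_i)\ge m\Big\}\le\delta^3.
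\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-exp}]
For $|u|\le1$ the exponential series gives $e^u\le1+u+(e-2)u^2\le1+u+\frac34u^2$. Hence $\int e^g\,dF_i\le1+\frac74\sigma^2$ and $\int e^g\,dH_i\le1+\frac74$, so that
\[
\mE e^{g(Z_i)}\le1+\tfrac74(\sigma^2+\eps)\le1+\tfrac{35}{18}\eps'\le e^{2\eps'}.
\]
By independence, Markov's inequality and \eqref{eq-facts}, the probability is at most $e^{2\eps'h-m}\le\delta^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Shifting and rescaling the data, we may assume that $\mu=0$ and $\sigma^2=\eps'/9$. Let $\psi(x)=x\one\{|x|\le3\}$, and note that $|\psi(x)-x|\le x^2$. Conditionally on the split, apply Lemma~\ref{lem-exp} to $g(x)=\one\{|x|>1\}$ on $A$, with $a=0$, and to $g=\pm\psi/3$ on $B$, with $a=\pm1/3$. Conditionally on the data, apply Lemma~\ref{lem-split}. By a union bound, with probability at least $1-21\delta^3$,
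\[
\#\{i\in A:|Z_i|>1\}<m,\qquad\Big|\sum_{i\in B}\psi(Z_i)\Big|<3m,\qquad R\ne\emptyset,\qquad|B\setminus R|\le10m.
\]

On this event, $[-1,1]$ contains at least $h-m+1=D+1$ points indexed by $A$, so $\widehat I$ has length at most $2$. The two intervals meet, because each contains more than half of these $h$ points. Thus $\widehat I\subset[-3,3]$. It follows that $|\widehat\mu|\le3$ and $\sum_{i\in R}\psi(Z_i)=|R|\,\widehat\mu$, and the latter can be written as
\begin{equation}\label{eq-identity}
h\widehat\mu=\sum_{i\in B}\psi(Z_i)+\sum_{i\in B\setminus R}\big(\widehat\mu-\psi(Z_i)\big).
\end{equation}
Therefore $h|\widehat\mu|\le3m+6\cdot10m=63m$. Since $\eps'h\ge\ell\ge1$, \eqref{eq-facts} gives $m\le6\eps'h$, and so $|\widehat\mu|\le378\,\eps'=C_0\,\sigma\sqrt{\eps'}$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec-main}}\label{app-main}

\begin{proof}[Proof of Theorem~\ref{thm}]
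Since $\eps'\le C'\max\{\eps,\log(n)/h\}$, conditions (i) and (iv) imply \eqref{eq-gap}. We use only (ii), (iii) and \eqref{eq-gap}.

We have $n\ge4h\ge4$, so \eqref{eq-facts} gives $n>40\log n\ge40\log4>42$. In particular $\delta\le1/n<1/e$. Call a window \emph{flat} if $f_i$ is constant on it. Let $\mathcal E$ be the event that every call of \textsc{rume} on a flat window returns a value within $r$ of that constant. There are at most $2n$ calls, so Proposition~\ref{prop} gives
\begin{equation}\label{eq-union}
\mP(\mathcal E^c)\le42\,n^{1-3C'}\le n^{-1}.
\end{equation}

Work on $\mathcal E$, and let $N_k=\{j\in\mathbb Z:|j-\eta_k|<2h\}$, which consists of scan points by (iii). At a scan point $j\notin\bigcup_kN_k$, both windows are flat with the same mean, so $D_h(j)\le2r\le\lambda$. At $\eta_k$, both windows are flat and their means differ by at least $\kappa$, so $D_h(\eta_k)\ge\kappa-2r>\lambda$.

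Thus $D_h$ exceeds $\lambda$ somewhere in each $N_k$, and nowhere else. Two points of the same $N_k$ are less than $4h$ apart, whereas points of different $N_k$ are more than $L-4h>4h$ apart. The selected points are therefore exactly the maximisers of $D_h$ over $N_k$, for $k=1,\dots,K$. The tie rule keeps the leftmost maximiser in each $N_k$. Hence $\widehat K=K$ and $\widehat\eta_k\in N_k$ for every $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $n<4h$, there are no scan points. Otherwise \eqref{eq-union} holds as above. All windows are flat with the same mean, so on $\mathcal E$ we have $D_h\le2r\le\lambda$ everywhere, and nothing is selected.
\end{proof}

\end{document}
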